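# A Short Proof of Low's Lower Bounds for the Integrated Risk over Lipschitz Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Low's lower bounds for the minimax risk of estimating a Lipschitz density or regression function are derived from one application of the Cauchy–Schwarz inequality. Both integrated squared error and squared Hellinger distance are covered. The proof uses overlapping trapezoids, needs no limit experiment or least favorable prior, and raises the constant from about 0.197 to about 0.248.

## 0. Introduction

The rates at which a smooth curve can be estimated under integrated squared error are well understood (see Stone (1982)). The constants are harder to obtain. Efroimovich and Pinsker (1982) and Nussbaum (1985) determined them for ellipsoids, but a Lipschitz class is not an ellipsoid.

Fix $M>0$. Let $R(M)$ be the class of functions on $[0,1]$ with

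$$|f(x)-f(y)|\le M|x-y|, \tag{0.1}$$

and let $D(M)$ consist of the probability densities in $R(M)$. For both classes, Low (1989) gave the asymptotic lower bound $c_0M^{2/3}n^{-2/3}$ on the minimax integrated squared error, where

$$c_0=\Big(\frac1{12}\Big)^{1/3}\sup_{d>0}d^{-2/3}\rho(d,1). \tag{0.2}$$

Here $\rho(d,1)$ is the minimax squared error risk for estimating $\mu\in[-d,d]$ from one $N(\mu,1)$ observation. Numerical work quoted by Low gives $c_0\approx0.197$. For densities under squared Hellinger loss, his bound is one quarter as large.

Low perturbs a constant function by disjoint triangles. Following Donoho and Liu (1991), he uses convergence of experiments to reduce each triangle to a bounded normal mean problem, and then adds the local minimax risks. Justifying this addition calls for a product of least favorable priors, as in the Gaussian theory of Donoho, Liu and MacGibbon (1990). See also Low (1993) for the white noise model. More elementary tools include the lemma of Assouad (1983), the van Trees inequality (Gill and Levit (1995)), and its augmented form, which Young (2026) applies to pointwise risk. On Low's triangles these replace $\rho(d,1)$ by something smaller, so they recover the rate but not the constant.

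Our proof uses different perturbations. Condition (0.1) does not require their supports to be disjoint. It is enough that their *derivatives* have disjoint supports. Each triangle can therefore be exchanged for a trapezoid with four times its squared norm. With this gain, random signs and the Cauchy–Schwarz inequality give a constant that exceeds even an elementary upper bound for $c_0$.

The use of a cube of signs is Assouad's. The Cauchy–Schwarz step adapts to the cube the bound of Weiss and Weinstein (1985), with exponent $1/2$; see also Weinstein and Weiss (1988). To our knowledge, the overlapping family and the resulting proof are new. Section 1 contains the whole argument and relies on none of the results just cited. Section 2 compares the constant with known upper bounds.

## 1. Lower Bounds

### a) Local

In the density problem the data are $X_1,\dots,X_n$, i.i.d. with density $f\in D(M)$. In the regression problem they are independent $Y_i\sim N(r(y_i),1)$ with $r\in R(M)$. Of the design we need only $y_i\in[(i-1)/n,\,i/n]$. This holds for Low's choice $y_i=i/(n+1)$ and for the other usual equally spaced designs.

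We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2[0,1]$. Define the bandwidth $h$ by

$$nM^2h^3=\tfrac14, \tag{1.1}$$

and take $n$ so large that $h<1/4$ and $4Mh<1$. Constants in $O(\cdot)$ depend only on $M$.

The *affinity* of two distributions with densities $p$ and $p'$ is $\int\sqrt{pp'}$. The only local fact we need is the following standard calculation.

**Proposition.** *Let $u,w\in R(M)$ be bounded in absolute value by $2Mh$ and agree outside an interval of length $6h$. The affinity of the two distributions of the data is*

$$\exp\big(-n\|u-w\|^2/8\big)+O(h) \tag{1.2}$$

*in each of the following cases:*

*a) the densities are $f=1+u-\int u$ and $\tilde f=1+w-\int w$;*

*b) the regression functions are $u$ and $w$.*

**Proof.** Put $v=u-w$, so that $\int v=O(h^2)$ and $\|v\|^2=O(h^3)$.

a) We have $\|f-\tilde f\|^2=\|v\|^2-(\int v)^2$, and both densities are $1+O(h)$. Hence

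$$1-\int\sqrt{f\tilde f}=\frac12\int\frac{(f-\tilde f)^2}{\big(\sqrt f+\sqrt{\tilde f}\big)^2}=\frac{\|v\|^2}{8}+O(h^4).$$

The affinity for $n$ observations is $\big(\int\sqrt{f\tilde f}\big)^n$. Since $nh^3$ is constant, (1.2) follows.

b) Completing the square shows that the affinity is $\exp\big(-\sum_i v(y_i)^2/8\big)$. The function $v^2$ is Lipschitz with constant $16M^2h$, so $\big|\sum_i v(y_i)^2-n\|v\|^2\big|\le16M^2h$. ∎

### b) Global

Let $\phi(t)=\max\{0,\min(t,1,4-t)\}$. This trapezoid rises on $[0,1]$, equals one on $[1,3]$ and falls on $[3,4]$. It satisfies $\int\phi^2=8/3$ and $\int\phi(t)\phi(t-2)\,dt=1$. Put $m=\lfloor 1/(2h)\rfloor-1$ and

$$g_j(x)=Mh\,\phi(x/h-2j),\qquad j=0,\dots,m-1.$$

These functions are supported in $[0,1]$, and (1.1) gives

$$n\langle g_j,g_k\rangle=\begin{cases}2/3,& j=k,\\ 1/4,&|j-k|=1,\\ 0,&|j-k|\ge2.\end{cases} \tag{1.3}$$

For $\theta\in\{-1,1\}^m$ define

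$$s_\theta=\sum_j\theta_jg_j,\qquad f_\theta=1+s_\theta-\int s_\theta .$$

Number the cells $[ih,(i+1)h]$ by $i$. Then $g_j$ rises only on the even cell $2j$ and falls only on the odd cell $2j+3$. So at most one $g_j$ varies on any cell, and $s_\theta\in R(M)$. At most two of the $g_j$ are nonzero at any point, so $|s_\theta|\le2Mh$ and $|f_\theta-1|\le4Mh$. Thus $f_\theta\in D(M)$.

This family will yield the constant

$$c=\frac{2^{8/3}}{12e^{2/3}+9\sinh(1/4)}=0.2475\ldots$$

To compare it with $c_0$, note that the estimator $d^2Z/(1+d^2)$, for $Z\sim N(\mu,1)$, shows $\rho(d,1)\le d^2/(1+d^2)$. The function $d^{4/3}/(1+d^2)$ is largest at $d^2=2$, so (0.2) gives $c_0\le3^{-4/3}$. The denominator of $c$ is less than $27$, because $e^{2/3}<2$ and $\sinh(1/4)<1/3$. Therefore

$$c>\frac{256^{1/3}}{27}>\frac{243^{1/3}}{27}=3^{-4/3}\ge c_0. \tag{1.4}$$

The next two theorems thus imply Theorems 1 and 2 of Low (1989).

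**Theorem 1.** *In the density problem,*

*a)*
$$\liminf_{n\to\infty}\;n^{2/3}\inf_{\hat f}\sup_{f\in D(M)}E_f\int_0^1(\hat f-f)^2\;\ge\; cM^{2/3};$$

*b) with the infimum taken over nonnegative estimators,*
$$\liminf_{n\to\infty}\;n^{2/3}\inf_{\hat f}\sup_{f\in D(M)}E_f\int_0^1\Big(\sqrt{\hat f}-\sqrt f\Big)^2\;\ge\;\tfrac14\,cM^{2/3}.$$

**Proof.** a) Let $q_\theta(z)$ be the square root of the joint density of the data $z$ under $f_\theta$, and let $A(\theta,\eta)=\int q_\theta q_\eta\,dz$. Write $\theta^j$ for $\theta$ with its $j$th sign reversed, and $\operatorname{Av}$ for the average over $\theta\in\{-1,1\}^m$. The maximum risk of an estimator $\hat f=\hat f_z$ is at least

$$B=\operatorname{Av}\int\|f_\theta-\hat f_z\|^2\,q_\theta(z)^2\,dz,$$

which we may assume finite. Set

$$U_\theta(z)=\sum_j\theta_j\,q_{\theta^j}(z)\,g_j\in L_2[0,1].$$

The Cauchy–Schwarz inequality gives $S^2\le BT$, where

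$$S=\operatorname{Av}\int\big\langle f_\theta-\hat f_z,\,U_\theta(z)\big\rangle\,q_\theta(z)\,dz,\qquad T=\operatorname{Av}\int\|U_\theta(z)\|^2\,dz .$$

It remains to evaluate $S$ and $T$.

The $j$th term of $S$ is $\operatorname{Av}\int\theta_j\langle f_\theta-\hat f_z,g_j\rangle\,q_\theta q_{\theta^j}\,dz$. For fixed $z$, the function $f_\theta-\hat f_z$ equals $\theta_j(g_j-\int g_j)$ plus a remainder that does not depend on $\theta_j$. The product $q_\theta q_{\theta^j}$ does not depend on $\theta_j$ either. So the remainder, which contains the estimator, cancels on averaging over $\theta_j=\pm1$.

Since $s_\theta-s_{\theta^j}=2\theta_jg_j$, (1.2) and (1.3) give $A(\theta,\theta^j)=e^{-1/3}+O(h)$. Also $n(\int g_j)^2=O(h)$. Hence

$$S=\sum_j\Big(\|g_j\|^2-\big(\textstyle\int g_j\big)^2\Big)\operatorname{Av}A(\theta,\theta^j)=\dfrac mn\Big(\dfrac23e^{-1/3}+O(h)\Big). \tag{1.5}$$

Expanding the square in $T$ gives

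$$T=\sum_{j,k}\langle g_j,g_k\rangle\operatorname{Av}\big[\theta_j\theta_kA(\theta^j,\theta^k)\big].$$

Each of the $m$ diagonal terms equals $2/(3n)$. By (1.3), the only other contributions come from the $2(m-1)$ ordered pairs with $|j-k|=1$. For such a pair,

$$\frac n8\|s_{\theta^j}-s_{\theta^k}\|^2=\frac n2\|\theta_kg_k-\theta_jg_j\|^2=\frac23-\frac{\theta_j\theta_k}4 .$$

The product $\theta_j\theta_k$ takes the values $\pm1$ equally often, so by (1.2) the corresponding average is $e^{-2/3}\sinh(1/4)+O(h)$. Hence

$$T=\frac mn\Big(\frac23+\frac12e^{-2/3}\sinh\frac14+O(h)\Big). \tag{1.6}$$

Finally, (1.1) gives $m/n=2^{-1/3}M^{2/3}n^{-2/3}(1+O(h))$. Combining (1.5) and (1.6), we obtain

$$B\ge\frac{S^2}{T}=\frac mn\cdot\frac{8+O(h)}{12e^{2/3}+9\sinh(1/4)}=\big(c+O(h)\big)M^{2/3}n^{-2/3}. \tag{1.7}$$

Neither $S$ nor $T$ depends on the estimator, so a) follows.

b) Let $b=1+4Mh$ and $\bar f=\min(\hat f,b)$. Since $f_\theta\le b$,

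$$\Big(\sqrt{\hat f}-\sqrt{f_\theta}\Big)^2\ge\Big(\sqrt{\bar f}-\sqrt{f_\theta}\Big)^2\ge\frac{(\bar f-f_\theta)^2}{4b}.$$

Apply (1.7) to the estimator $\bar f$ and note that $b\to1$. ∎

**Theorem 2.** *In the regression problem,*

$$\liminf_{n\to\infty}\;n^{2/3}\inf_{\hat r}\sup_{r\in R(M)}E_r\int_0^1(\hat r-r)^2\;\ge\;cM^{2/3}.$$

**Proof.** Repeat the proof of Theorem 1 a) with $s_\theta$ in place of $f_\theta$, using part b) of the Proposition. The only change is that the centering terms $\int g_j$ are absent. ∎

## 2. Upper Bounds

Low (1989, Section 2) records two asymptotic upper bounds of the form $CM^{2/3}n^{-2/3}$ for the minimax integrated squared error. The first comes from the pointwise linear estimators of Sacks and Ylvisaker (1978, 1981). The second comes from enlarging the Lipschitz class to $\{f:\int f'^2\le M^2\}$ and applying the results of Efroimovich and Pinsker (1982) and Nussbaum (1985). We quote them only for comparison.

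| Upper bound | $C$ | $C/c_0$ | $C/c$ |
|---|---|---|---|
| Pointwise linear | $3^{-1/3}$ | $\approx3.5$ | $\approx2.8$ |
| Ellipsoid | $\big(3/(4\pi^2)\big)^{1/3}$ | $\approx2.2$ | $\approx1.7$ |

The trapezoids were chosen to keep the calculation short, and we do not claim that $c$ is the exact asymptotic constant.
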